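# A Universal Algorithm for Variational Inequalities Adaptive to Geometry, and the Price of an Unknown Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal methods for monotone variational inequalities adapt to smoothness and noise, but the norm in which these are measured is supplied by the user. We determine the cost of adapting to the norm as well. We give a Mirror-Prox algorithm with a matrix gain whose only input is the feasible set $\mathcal K\subset\mathbb R^d$. It matches the guarantee of tuned Mirror-Prox in *every* Euclidean norm simultaneously, with the squared diameter multiplied by $O(\sqrt d)$. The standard guarantees of scalar methods and of full-matrix AdaGrad can lose a factor $d$. We also prove that $\sqrt d$ is optimal up to logarithms, for all randomized algorithms and already for stochastic convex minimization. A variant competes with every norm and every mirror map at the price $O((d\log 2d)^{2/3})$. The gain is learned from the movement of the iterates, after a clipping step determined by $\mathcal K$.

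## 1 Introduction

Convex minimization and convex-concave games are both instances of the following problem. Given a compact convex set $\mathcal K\subset\mathbb R^d$ and a monotone operator $F:\mathcal K\to\mathbb R^d$, find $x^*\in\mathcal K$ such that $F(x^*)\cdot(x^*-x)\le0$ for all $x\in\mathcal K$. We access $F$ through unbiased estimates.

Fix a norm. Suppose that in this norm $\mathcal K$ has size $D$, the operator is $L$-Lipschitz up to jumps of size $G$, and the noise has variance $\sigma^2$. After $T$ rounds, Mirror-Prox (Nemirovski, 2004; Juditsky et al., 2011) has error
$$O\Big(\frac{LD^2}{T}+\frac{(G+\sigma)D}{\sqrt T}\Big).\tag{1}$$
Bach and Levy (2019) showed that an adaptive scalar step-size nearly attains the smooth and non-smooth rates without knowing $L$ or $\sigma$. The first extension they propose is to replace this step-size by a matrix gain.

The purpose of a matrix gain is to learn the norm. Every constant in (1) depends on the norm, and the best choice depends on the operator and the noise, which are unknown. We therefore ask how close one algorithm can come to (1) in the best norm. Our contributions are as follows.

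- We give an algorithm that satisfies (1) in all Euclidean norms at once, with $D^2$ replaced by $\sqrt d\,D^2$. It needs no parameter of the problem and no horizon, and its bound has no logarithmic factor (Theorems 3.1 and 4.1).
- We prove a matching lower bound (Theorem 4.2). In the worst case, not knowing the norm multiplies the statistical cost $\sigma^2D^2/\varepsilon^2$ by $\tilde\Theta(\sqrt d)$, even when $\mathcal K$ is known and computation is free.
- It follows that in online learning over general convex sets, the optimal competitive ratio against the regret bound of the best preconditioner in hindsight is $\tilde\Theta(d^{1/4})$.
- We show that a price sublinear in $d$ suffices to compete with all norms and all mirror maps (Theorem 4.3).

**Related work.** Ene et al. (2021) and Ene and Nguyen (2022) sharpened the results of Bach and Levy (2019) and introduced per-coordinate steps. Chakraborty et al. (2026) obtain (1) without problem parameters, in a Euclidean norm fixed in advance. Our scalar step-size is a balance rule of the kind used by them and by Rodomanov et al. (2024). Driving adaptation by the movement of the iterates is the idea of Bach and Levy. Our new ingredient is the clipped matrix update.

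Matrix gains were introduced in online learning by McMahan and Streeter (2010) and Duchi et al. (2011). The former measure performance against the best preconditioner in hindsight, and obtain constant ratios for special sets such as boxes and ellipsoids. The standard full-matrix AdaGrad bound can exceed this benchmark by $\sqrt d$, which corresponds to a factor $d$ on $D^2$. Cutkosky (2020) proved a finer, comparator-dependent bound. For regret without hints, the ratio $\tilde O(d^{1/4})$ can also be deduced from that bound by using the coordinates of Section 2.2. This route does not control the movement of the iterates, which the $1/T$ rate requires. Srebro et al. (2011) and Levy and Duchi (2019) study the best geometry when the set of possible gradients is known.

Our lower bound uses the chain of Nemirovski (1994), a version of the wall function of Bubeck et al. (2019), and the rare-event oracle of Arjevani et al. (2023). Its feasible set is inspired by thresholds, which are easy to learn from samples but hard to learn online (Littlestone, 1988).

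## 2 Variational Inequalities and Unknown Norms

**Preliminaries.** We assume that $\mathcal K$ has nonempty interior. We write $|\cdot|_{\mathcal K}$ for the norm with unit ball $\mathcal K-\mathcal K$. Every norm satisfies $\|x\|\le\operatorname{diam}(\mathcal K)\,|x|_{\mathcal K}$, where the diameter is taken in that norm. A *Euclidean norm* is $\|x\|_H=\sqrt{x^\top Hx}$ with $H\succ0$. Its dual is $\|\cdot\|_{H^{-1}}$, and $D_H$ is the diameter of $\mathcal K$ in it. The notation $O(\cdot)$ hides only absolute constants.

### 2.1 Gap functions

As in Bach and Levy (2019), we fix a function $\Delta(x,y)$ that is convex in $x$ and satisfies $\Delta(x,y)\le F(x)\cdot(x-y)$. We set $\mathrm{DualGap}(x)=\sup_{y\in\mathcal K}\Delta(x,y)$. Examples are the suboptimality of a convex function, the duality gap of a convex-concave game, and $\Delta(x,y)=F(y)\cdot(x-y)$ for a general monotone operator. By Jensen's inequality, the average $\bar x_T$ of $x_1,\dots,x_T$ satisfies
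$$T\cdot\mathrm{DualGap}(\bar x_T)\le\max_{z\in\mathcal K}\sum_{t=1}^TF(x_t)\cdot(x_t-z).\tag{2}$$

**Assumptions on $F$.** A query at $x$ returns $\tilde F(x)$, whose mean given the past is $F(x)$. The problem is *$(L,G,\sigma)$-regular* in a norm if, for all $x,y\in\mathcal K$,
$$\|F(x)-F(y)\|_*\le L\|x-y\|+G,\qquad \mathbb E\big[\|\tilde F(x)-F(x)\|_*^2\mid\text{past}\big]\le\sigma^2 .$$
Smooth problems have $G=0$, and for bounded operators one may take $L=0$.

### 2.2 The price of an unknown norm

**Definition 2.1.** An algorithm making at most two queries per round is *$\rho$-universal* on $\mathcal K$ if, for every $T$, every $H\succ0$ and every problem that is $(L,G,\sigma)$-regular in $\|\cdot\|_H$, its output after $T$ rounds satisfies
$$\mathbb E\,\mathrm{DualGap}\le\rho\,\frac{LD_H^2}{T}+\sqrt\rho\,\frac{(G+\sigma)D_H}{\sqrt T}.$$
The algorithm is not given $H$. We let $\rho(d)$ be the infimum of the values $\rho$ attainable on every $\mathcal K\subset\mathbb R^d$.

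Let $C$ maximize $\log\det$ over the convex hull of $\{zz^\top:z\in\mathcal K-\mathcal K\}$. This is the optimal design of Kiefer and Wolfowitz (1960). It satisfies
$$\|z\|_{C^{-1}}^2\le d\quad\text{for all }z\in\mathcal K-\mathcal K,\qquad \operatorname{tr}(HC)\le D_H^2\quad\text{for all }H\succ0.\tag{3}$$
The first inequality is the optimality condition for $C$. The second holds because $C$ lies in the convex hull.

By (3), $H\preceq D_H^2C^{-1}$ for every $H$. A scalar universal method run in the norm $\|\cdot\|_{C^{-1}}$ therefore gives $\rho(d)=O(d)$. We will prove that, for large $d$ and an absolute constant $c>0$,
$$\frac{c\sqrt d}{\log^{5/2}d}\le\rho(d)\le O(\sqrt d).\tag{4}$$

## 3 Universal Mirror-Prox with a Matrix Gain

We first give conditions under which optimistic online gradient descent (OGD) tolerates a changing geometry. We then construct a gain that meets these conditions in all Euclidean norms at once. The two lemmas of this section are proved in Appendix A.

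### 3.1 Optimistic OGD

We use the scheme of Rakhlin and Sridharan (2013) on a compact convex set $\mathcal Z$, started at any $y_0\in\mathcal Z$. In round $t$ the learner receives a hint $M_t$, plays $x_t$, and observes a loss vector $g_t$. Let $V_t$ be the Bregman divergence of a differentiable convex function chosen before round $t$. The updates are
$$x_t\in\arg\min_{x\in\mathcal Z}\ M_t\cdot x+\lambda_tV_t(x,y_{t-1}),\qquad y_t\in\arg\min_{x\in\mathcal Z}\ g_t\cdot x+\lambda_tV_t(x,y_{t-1}).\tag{5}$$
Let $s_t=2V_t(x_t,y_{t-1})+2V_t(y_t,x_t)$. Given $\kappa\ge1$, we set $\lambda_1=0$ and
$$\lambda_{t+1}=\lambda_t+\frac{\delta_t}{10\kappa},\qquad\delta_t=\Big[(g_t-M_t)\cdot(x_t-y_t)-\frac{\lambda_ts_t}{4}\Big]_+.\tag{6}$$
We write $\mathrm{Regret}=\max_{z\in\mathcal Z}\sum_{t\le T}g_t\cdot(x_t-z)$.

**Lemma 3.1.** *Let $B>0$, and let $\|\cdot\|$ be a seminorm in which $\mathcal Z$ has diameter at most $B\sqrt\kappa$. Suppose that there are $L,\nu_t,r_t\ge0$ such that, for all $t\le T$ and $z,y\in\mathcal Z$:*

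- **(A)** $\lambda_{t+1}V_{t+1}(z,y)-\lambda_tV_t(z,y)\le\frac\kappa2(\lambda_{t+1}-\lambda_t)+\frac14\lambda_ts_t$.
- **(B)** $\|x_t-y_{t-1}\|^2+\|x_t-y_t\|^2\le B^2(s_t+r_t)$, *and* $\sum_{t\le T}\lambda_tr_t\le8\kappa\lambda_{T+1}$.
- **(C)** $(g_t-M_t)\cdot(x_t-y_t)\le(L\|x_t-y_{t-1}\|+\nu_t)\,\|x_t-y_t\|$.

*Then* $\mathrm{Regret}\le63\,\kappa LB^2+13\,B\sqrt{\kappa\sum_{t\le T}\nu_t^2}$.

The seminorm appears only in the analysis. The updates do not use it.

### 3.2 Universal Mirror-Prox

**A clipped matrix gain.** For $Q\succ0$ and $v\in\mathcal K-\mathcal K$, define
$$\mathrm{clip}_Q(v)=Q(v-a),\qquad\text{where }a=\arg\min_{a'\in\mathbb R^d}\ |a'|_{\mathcal K}^2+\|v-a'\|_Q^2 .$$
Given two movements $v_t,v_t'$, let $\phi_t=\mathrm{clip}_{Q_t}(v_t)$ and $\phi_t'=\mathrm{clip}_{Q_t}(v_t')$. With $\beta_t=\lambda_t/\lambda_{t+1}$ and the convention $0/0=0$, we update
$$Q_t^+=Q_t+\phi_t\phi_t^\top+\phi_t'\phi_t'^\top,\qquad Q_{t+1}=\beta_tQ_t^++(1-\beta_t)Q_1.\tag{7}$$

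> **Algorithm 1: Universal Mirror-Prox with a matrix gain**
>
> **Input:** $\mathcal K$. Set $\kappa=\sqrt d$, $Q_1=C^{-1}/\sqrt d$ and $\lambda_1=0$. Pick $y_0\in\mathcal K$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $x_t,y_t$ by (5) on $\mathcal Z=\mathcal K$, with $V_t(x,y)=\frac12\|x-y\|_{Q_t}^2$, $M_t=\tilde F(y_{t-1})$ and $g_t=\tilde F(x_t)$.
> 2. Compute $\lambda_{t+1}$ by (6).
> 3. Compute $Q_{t+1}$ by (7), with $v_t=x_t-y_{t-1}$ and $v_t'=x_t-y_t$.
>
> **Output:** $\bar x_T=\frac1T\sum_{t\le T}x_t$.

**Intuition.** A monotone operator can change in a direction orthogonal to the step that caused the change. A gain built from operator differences therefore need not slow down the responsible direction, so we build it from the steps. Adding $Qvv^\top Q$ to $Q$ would be the direct analogue of the rule of Bach and Levy, but it can increase the diameter of $\mathcal K$ too quickly.

Clipping splits a step as $v=a+b$. The part $a$ is short relative to $\mathcal K$, so it is short in every norm. The matrix $bb^\top$ is essentially subtracted from $Q^{-1}$. The total squared length of the parts $b$ is thus bounded by a trace, again in every norm.

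To state this precisely, define for a norm $\|\cdot\|$ and a matrix $P\succeq0$
$$\tau(P)=\sup\Big\{\sum_i\|b_i\|^2:\ \sum_ib_ib_i^\top\preceq P\Big\},$$
where the supremum is over finite families. For the norm $\|\cdot\|_H$ we have $\tau(P)=\operatorname{tr}(HP)$.

**Lemma 3.2.** *Run (7) with any $Q_1\succ0$, any $0=\lambda_1\le\lambda_2\le\cdots$, and any $v_t,v_t'\in\mathcal K-\mathcal K$. Let $m_t=\|v_t\|_{Q_t}^2+\|v_t'\|_{Q_t}^2$.*

*(i) For all $z\in\mathcal K-\mathcal K$,*
$$z^\top(\lambda_{t+1}Q_{t+1}-\lambda_tQ_t)z\le(\lambda_{t+1}-\lambda_t)\|z\|_{Q_1}^2+\tfrac14\lambda_tm_t .$$

*(ii) For every norm there are $e_t\ge0$ such that*
$$\|v_t\|^2+\|v_t'\|^2\le\operatorname{diam}(\mathcal K)^2m_t+e_t,\qquad\sum_{t\le T}\lambda_te_t\le16\,\lambda_{T+1}\,\tau(Q_1^{-1}).$$

**Guarantees.** The following bound holds for arbitrary losses and hints, and $H$ may be chosen in hindsight.

**Theorem 3.1.** *Run Algorithm 1 with arbitrary vectors $g_t,M_t$. Let $H\succ0$ and $L,\nu_t\ge0$ satisfy $\|g_t-M_t\|_{H^{-1}}\le L\|x_t-y_{t-1}\|_H+\nu_t$ for all $t\le T$. Then*
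$$\mathrm{Regret}\le126\sqrt d\,LD_H^2+19\,d^{1/4}D_H\sqrt{\textstyle\sum_{t\le T}\nu_t^2}.$$
*In particular, if the problem is $(L,G,0)$-regular in $\|\cdot\|_H$, then*
$$\mathrm{DualGap}(\bar x_T)\le126\,\frac{\sqrt d\,LD_H^2}{T}+19\,\frac{d^{1/4}GD_H}{\sqrt T}.$$

Hölder operators are covered too. Suppose that $F$ has Hölder exponent $p\in[0,1]$ and constant $L_p$ in $\|\cdot\|_H$. The inequality $s^p\le r^p+r^{p-1}s$ with $r=d^{1/4}D_H/\sqrt T$ gives the rate $O\big(L_p(\sqrt d\,D_H^2/T)^{(1+p)/2}\big)$.

### 3.3 Proof of Theorem 3.1

We check the hypotheses of Lemma 3.1 for $\|\cdot\|_H$ with $B^2=2D_H^2$. Here $s_t=m_t$. By (3),
$$\|z\|_{Q_1}^2\le\kappa\ \text{ on }\mathcal K-\mathcal K,\qquad\tau(Q_1^{-1})=\kappa\operatorname{tr}(HC)\le\kappa D_H^2 .$$
Lemma 3.2(i) and the first inequality give (A). Lemma 3.2(ii) and the second give (B), with $r_t=e_t/B^2$. Condition (C) follows from the Cauchy–Schwarz inequality. This proves the regret bound. The bound on the gap follows from (2) with $\nu_t=G$. ∎

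## 4 Stochastic Setting

Algorithm 1 handles noise without modification.

**Theorem 4.1.** *If the problem is $(L,G,\sigma)$-regular in $\|\cdot\|_H$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{DualGap}(\bar x_T)\le126\,\frac{\sqrt d\,LD_H^2}{T}+39\,\frac{d^{1/4}(G+\sigma)D_H}{\sqrt T}.$$

The factor $d^{1/4}$ is necessary up to logarithms, however large $T$ is.

**Theorem 4.2.** *There are absolute constants $c,d_0>0$ such that, for every $d\ge d_0$, some convex body $\mathcal K\subset\mathbb R^d$ has the following property. Let $T\ge d$, and consider any randomized algorithm that makes $T$ queries in $\mathbb R^d$ and outputs $\hat x\in\mathcal K$. There are a convex function $f$, a stochastic subgradient oracle, a matrix $H\succ0$ and a number $\sigma>0$ such that the problem is $(0,\sigma\sqrt{d/T},\sigma)$-regular in $\|\cdot\|_H$, and*
$$\mathbb E f(\hat x)-\min_{\mathcal K}f\ \ge\ c\,\frac{d^{1/4}}{\log^{5/4}d}\cdot\frac{\sigma D_H}{\sqrt T}.$$

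On the same instance, stochastic gradient descent preconditioned by $H$ has error $O(\sigma D_H/\sqrt T)$. Theorems 4.1 and 4.2 together prove (4).

We also obtain the online competitive ratio. Taking $M_t=0$ and $L=0$ in Theorem 3.1 gives
$$\mathrm{Regret}\le19\,d^{1/4}\inf_{H\succ0}D_H\sqrt{\textstyle\sum_t\|g_t\|_{H^{-1}}^2}.$$
A learner with ratio $o(d^{1/4}/\log^{5/4}d)$ on every set would contradict Theorem 4.2, by averaging its iterates.

Our last result covers general proximal set-ups.

**Theorem 4.3.** *Let $\rho=(d\log2d)^{2/3}$. For every $\mathcal K$ there is an algorithm, depending only on $\mathcal K$ and making two queries per round, with the following guarantee. Let $\|\cdot\|$ be any norm, and let $\mathcal R$ be any function that is $1$-strongly convex on $\mathcal K$ in this norm, with $\sup\mathcal R-\inf\mathcal R\le D^2$. If the problem is $(L,G,\sigma)$-regular in $\|\cdot\|$, then*
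$$\mathbb E\,\mathrm{DualGap}(\bar x_T)\le O\Big(\rho\,\frac{LD^2}{T}+\sqrt\rho\,\frac{(G+\sigma)D}{\sqrt T}\Big).$$

### 4.1 Proof Sketch of Theorem 4.2

We label the nodes of a tree of depth $k\approx\sqrt{d/\log d}$ by random unit vectors. The set $\mathcal K$ contains the sum of the labels along each path from the root to a leaf. The objective rewards correlation with all labels of one hidden path.

In the coordinates given by the hidden path, every other path looks like $(1,\dots,1,0,\dots,0)$, up to an error of length one. Such vectors have few Haar coefficients. Hence there is a Euclidean norm, depending on the hidden path, in which the diameter of $\mathcal K$ and the dual norms of the hidden labels are $O(\sqrt{\log k})$.

An algorithm that does not know this norm must discover the $k$ nodes in order, and the noise makes each discovery cost about $T/k$ queries. A wall term in the objective prevents it from skipping levels. The full proof is in Appendix B.2.

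## 5 Conclusion

A matrix gain learned from clipped movements makes Mirror-Prox adaptive to the Euclidean norm as well as to smoothness and noise. Its price $\sqrt d$ is optimal up to logarithms. Several questions remain.

(a) Our lower bound concerns the noise term. We do not claim that the coefficients of $L$ and $G$ are separately optimal.

(b) For general norms, our bounds leave the exponent of the price between $1/2$ and $2/3$.

(c) Particular sets, such as ellipsoids, have a much smaller price. A characterization for each $\mathcal K$ is open.

(d) Our results count oracle calls. Algorithm 1 solves four convex subproblems per round, but the one-time computation of $C$ can be hard. The algorithm of Theorem 4.3 is not efficient.

## A Proofs for the Deterministic Setting (Section 3)

### A.1 Proof of Lemma 3.1

Write $\Lambda=\lambda_{T+1}$.

**Bounding the regret by $\Lambda$.** The optimality conditions in (5), which remain valid when $\lambda_t=0$, give
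$$M_t\cdot(x_t-y_t)\le\lambda_t\big(V_t(y_t,y_{t-1})-V_t(y_t,x_t)-V_t(x_t,y_{t-1})\big),$$
$$g_t\cdot(y_t-z)\le\lambda_t\big(V_t(z,y_{t-1})-V_t(z,y_t)-V_t(y_t,y_{t-1})\big).$$
Adding them yields
$$g_t\cdot(x_t-z)\le\lambda_t\big(V_t(z,y_{t-1})-V_t(z,y_t)\big)+(g_t-M_t)\cdot(x_t-y_t)-\tfrac12\lambda_ts_t .$$
Since $\lambda_1=0$, the first terms on the right sum to at most $\sum_{t\le T}(\lambda_{t+1}V_{t+1}-\lambda_tV_t)(z,y_t)$. By (A) and (6),
$$\mathrm{Regret}\le\tfrac12\kappa\Lambda+\sum_{t\le T}\delta_t=10.5\,\kappa\Lambda.\tag{8}$$

**Bounding $\Lambda$.** Put $A=LB^2$, $n_t=B\nu_t$, $N^2=\sum_{t\le T}n_t^2/\kappa$ and $\eta_t=\lambda_{t+1}-\lambda_t$. Let $p_t=\|x_t-y_{t-1}\|/B$ and $q_t=\|x_t-y_t\|/B$. Both are at most $\sqrt\kappa$. By (C), the inner product in $\delta_t$ is at most $Ap_tq_t+n_tq_t$. Hence
$$\eta_t\le\frac A{10}+\frac{n_t}{10\sqrt\kappa}.\tag{9}$$

Consider a round with $\lambda_t\ge4A$. Young's inequality and (B) give
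$$\lambda_t(Ap_tq_t+n_tq_t)\le\tfrac18\lambda_t^2(p_t^2+q_t^2)+2n_t^2+\tfrac18\lambda_t^2q_t^2\le2n_t^2+\tfrac14\lambda_t^2(s_t+r_t).$$
Therefore $\lambda_t\eta_t\le(2n_t^2+\lambda_t^2r_t/4)/(10\kappa)$.

Multiplying (9) by $\eta_t$ gives $\eta_t^2\le\lambda_t\eta_t/40+\eta_t^2/2+n_t^2/(200\kappa)$. Thus $\eta_t^2\le\lambda_t\eta_t/20+n_t^2/(100\kappa)$, and
$$\lambda_{t+1}^2-\lambda_t^2=2\lambda_t\eta_t+\eta_t^2\le\frac{n_t^2}{2\kappa}+\frac{\lambda_t^2r_t}{16\kappa}.\tag{10}$$

If $\Lambda<4A$, the lemma follows from (8). Otherwise let $t_0$ be the first index with $\lambda_{t_0}\ge4A$. By (9), $\lambda_{t_0}\le4.1A+0.1N$. By (B), $\sum_t\lambda_t^2r_t\le8\kappa\Lambda^2$. Summing (10) from $t_0$ to $T$ gives
$$\Lambda^2\le\lambda_{t_0}^2+\tfrac12N^2+\tfrac12\Lambda^2 .$$
So $\Lambda\le\sqrt2\,\lambda_{t_0}+N\le6A+1.2N$. Substituting in (8) completes the proof. ∎

### A.2 Proof of Lemma 3.2

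**One clipping step.** Fix $Q$ and $v$. Let $a$ be the minimizer in the definition of $\mathrm{clip}_Q(v)$, and put $b=v-a$ and $\phi=Qb$. By optimality, $\phi$ is a subgradient of $\frac12|\cdot|_{\mathcal K}^2$ at $a$. Hence
$$\phi\cdot a=|a|_{\mathcal K}^2,\qquad|\phi\cdot z|\le|a|_{\mathcal K}\quad\text{for all }z\in\mathcal K-\mathcal K .$$
Since $\|v\|_Q^2=\|a-b\|_Q^2+4\,\phi\cdot a$, we obtain
$$(\phi\cdot z)^2\le|a|_{\mathcal K}^2\le\tfrac14\|v\|_Q^2.\tag{11}$$
Comparing $a$ with $a'=0$ also gives $\|b\|_Q\le\|v\|_Q$.

**Part (i).** By (7),
$$\lambda_{t+1}Q_{t+1}-\lambda_tQ_t=(\lambda_{t+1}-\lambda_t)Q_1+\lambda_t(\phi_t\phi_t^\top+\phi_t'\phi_t'^\top).$$
Now apply (11).

**Part (ii).** The function $\tau$ is monotone and positively homogeneous, and satisfies $\tau(P+bb^\top)\ge\tau(P)+\|b\|^2$. Define
$$\tau_t=\tau(Q_t^{-1}),\qquad\tau_t^+=\tau\big((Q_t^+)^{-1}\big),\qquad e_t=8(\tau_t-\tau_t^+)\ge0 .$$
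Let $v$ be either $v_t$ or $v_t'$, and split it as $a+b$ with respect to $Q_t$.

If $\|v\|_{Q_t}>1$, then $\|v\|^2\le\operatorname{diam}(\mathcal K)^2\|v\|_{Q_t}^2$ because $v\in\mathcal K-\mathcal K$.

Otherwise $\|b\|_{Q_t}\le1$, and the Sherman–Morrison formula gives
$$(Q_t^+)^{-1}\preceq(Q_t+\phi\phi^\top)^{-1}=Q_t^{-1}-\frac{bb^\top}{1+\|b\|_{Q_t}^2}\preceq Q_t^{-1}-\tfrac12bb^\top .$$
So $\|b\|^2\le2(\tau_t-\tau_t^+)$. With (11), this yields
$$\|v\|^2\le2\|a\|^2+2\|b\|^2\le\operatorname{diam}(\mathcal K)^2\|v\|_{Q_t}^2+\tfrac12e_t .$$
Adding the bounds for $v_t$ and $v_t'$ proves the first claim.

For the second claim, $Q_t\succeq Q_1$ by induction, so $\tau_t\le\tau_1$. Also $Q_{t+1}\succeq\beta_tQ_t^+$, so $\tau_t^+\ge\beta_t\tau_{t+1}$. Therefore
$$\lambda_{t+1}\tau_{t+1}-\lambda_t\tau_t^+\le\lambda_{t+1}(1-\beta_t^2)\tau_{t+1}\le2(\lambda_{t+1}-\lambda_t)\tau_1 .$$
Summing and using $\lambda_1=0$ gives $\sum_{t\le T}\lambda_t(\tau_t-\tau_t^+)\le2\lambda_{T+1}\tau_1$. ∎

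## B Proofs for the Stochastic Setting (Section 4)

### B.1 Proof of Theorem 4.1

Let $\zeta_t=g_t-F(x_t)$ and $\zeta_t'=M_t-F(y_{t-1})$. Theorem 3.1 applies on every sample path with $\nu_t=G+\|\zeta_t\|_{H^{-1}}+\|\zeta_t'\|_{H^{-1}}$. Moreover $\mathbb E\sqrt{\sum_t\nu_t^2}\le(G+2\sigma)\sqrt T$. By (2),
$$T\cdot\mathrm{DualGap}(\bar x_T)\le\mathrm{Regret}+\max_{z\in\mathcal K}\sum_t\zeta_t\cdot(z-x_t).\tag{12}$$
The last term is at most $\sum_t\zeta_t\cdot(y_0-x_t)+D_H\|\sum_t\zeta_t\|_{H^{-1}}$. Since the $\zeta_t$ are martingale differences, its expectation is at most $D_H\sigma\sqrt T$. ∎

### B.2 Proof of Theorem 4.2

In this section $\|\cdot\|$ is the standard Euclidean norm and $d$ is large. Let $k=2^m$ be the largest power of two with $k^2\le10^{-6}d/\log d$. Put $\theta=1/(50k)$ and $\gamma=11\theta$.

**The feasible set.** Take a rooted tree of depth $k$ in which each internal node has $d^4$ children. Each non-root node carries a unit vector, called its label. For a path $\pi$ from the root to a leaf, let $a_1^\pi,\dots,a_k^\pi$ be its labels and let $z_\pi=\sum_ia_i^\pi$.

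**Lemma B.1.** *The labels can be chosen so that:*

1. *The labels along each path are orthonormal.*
2. *For every internal node and every $u$ with $\|u\|\le1$, at most $d^2$ children have a label $a$ with $|u\cdot a|>\theta$.*
3. *If $\pi$ and $\pi'$ share exactly $j$ non-root nodes, then $\sum_{i>j}(a_i^\pi\cdot z_{\pi'})^2\le1$.*

*Proof.* Draw the labels from the root downwards, using fresh randomness at each node. Each label is uniform on the unit sphere orthogonal to the labels of its ancestors. Property 1 holds by construction.

Each such sphere spans a subspace of dimension at least $d/2$. For a fixed $u$ with $\|u\|\le1$, the conditional even moments of $u\cdot a$ are therefore at most those of $N(0,2/d)$. This gives
$$\mathbb E\exp\big(d(u\cdot a)^2/8\big)\le\sqrt2.\tag{13}$$

For property 3, condition on the labels of $\pi'$. Apply (13) successively for $i=j+1,\dots,k$, with $u=z_{\pi'}/\sqrt k$. The failure probability for this pair is at most $2^{k/2}e^{-d/(8k)}$. There are at most $d^{8k}$ pairs, so the total failure probability is $o(1)$.

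For property 2, fix a node and a vector $u$. By (13), each child has $|u\cdot a|>\theta/2$ with probability at most $\sqrt2e^{-d\theta^2/32}\le d^{-4}$. These events are independent given the ancestors' labels. The number $X$ of such children thus satisfies $\mathbb Ee^X\le e^2$, and $\Pr(X>d^2)\le e^{2-d^2}$. Take a union bound over the at most $d^{4k}$ internal nodes and over a $\theta/2$-net of the unit ball of size at most $(1+4/\theta)^d$. The total failure probability is again $o(1)$. ∎

Fix such labels. Let $\mathcal K$ be the convex hull of the unit ball and all the points $z_\pi$. We now build an instance for each path $\pi$, writing $a_i=a_i^\pi$.

**The hidden norm.** For $y\in\mathbb R^k$, consider its mean together with the numbers
$$\frac1{|I|}\Big(\sum_{i\in\text{left half of }I}y_i-\sum_{i\in\text{right half of }I}y_i\Big),$$
one for each dyadic interval $I\subseteq\{1,\dots,k\}$ of length at least two. Let $N(y)^2$ be the sum of the squares of all these coefficients. We use three facts.

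- $N(y)\le\|y\|$, since each coefficient is an orthonormal Haar coefficient multiplied by a number at most one.
- $|y_i|\le\sqrt{m+1}\,N(y)$, since $y_i$ is a signed sum of $m+1$ coefficients.
- $N(1,\dots,1,0,\dots,0)\le\sqrt{m+1}$, since at most one interval of each length contributes.

Define $H\succ0$ by
$$\|x\|_H^2=\|x\|^2/k+N(a_1\cdot x,\dots,a_k\cdot x)^2 .$$
Properties 1 and 3 give $\|z_{\pi'}\|_H\le2+\sqrt{m+1}$ for every $\pi'$. On the unit ball, $\|x\|_H\le\sqrt2$. Hence
$$D_H\le6\sqrt{m+1},\qquad\|a_i\|_{H^{-1}}\le\sqrt{m+1},\qquad\|u\|_{H^{-1}}\le\sqrt k\,\|u\|\ \text{ for all }u.\tag{14}$$

**The objective.** For $0\le j\le k$, let
$$\Omega_j=\{u:\ \|u\|\le1,\ |u\cdot a_i|\le\theta\text{ for all }i\le j\},$$
and let $u_j(x)$ be the projection of $x$ onto $\Omega_j$. Define the convex functions
$$W_j(x)=\max_{u\in\Omega_j}\big(u\cdot x-\tfrac12\|u\|^2\big),\qquad h_j(x)=\max_{1\le i\le k}\big(-\mathbf 1_{\{i\le j\}}\,a_i\cdot x-i\gamma\big),$$
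$$f_j(x)=\max_{\omega\in[0,1]}\big((1-\omega)h_j(x)+\omega(W_j(x)-2)-\tfrac12\omega^2\big).$$
We have $\nabla W_j=u_j$. The maximizing weight $\omega_j(x)$ is the projection of $W_j(x)-h_j(x)-2$ onto $[0,1]$. Let $h_j'(x)$ be the gradient of the first maximizing piece of $h_j$. Then
$$F_j=\omega_ju_j+(1-\omega_j)h_j'$$
is a subgradient of $f_j$. Every object with index $j$ depends only on the first $j$ nodes of $\pi$.

The instance is $f=f_k$ with $F=F_k$. Since $h_k(z_\pi)\le-1$ and $W_k(z_\pi)\le k\theta\le1$, we have $\min_{\mathcal K}f\le-1$.

Define the *level* of a point by $\ell(x)=\min\{j:u_j(x)\in\Omega_k\}$.

**Lemma B.2.** *If $j\ge\ell(x)$, then $u_j(x)=u_k(x)$ and $|\omega_j(x)-\omega_k(x)|\le5\theta$. If also $j<k$, then $F_{j+1}(x)=F(x)$ and $f(x)\ge-\frac12$.*

*Proof.* The sets $\Omega_j$ are nested. So for all $j\ge\ell(x)$, the projections $u_j(x)$ equal one vector $u\in\Omega_k$, and the values $W_j(x)$ equal one number $W$. The case $j=k$ is trivial, so let $j<k$.

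The optimality conditions for the projection onto $\Omega_j$ read
$$x=(1+\mu)u+\sum_{i\le j}c_ia_i,\qquad\mu\ge0,\quad\mu(1-\|u\|)=0,\quad c_i\,(u\cdot a_i)\ge0 .$$
They imply $W=u\cdot x-\frac12\|u\|^2\ge\mu$. By orthonormality,
$$|a_i\cdot x|=(1+\mu)|a_i\cdot u|\le\theta(1+W)\qquad\text{for all }i>j .$$

*Case $W\le4$.* Here $|a_i\cdot x|\le5\theta$ for $i>j$. Hence $|h_j-h_k|\le5\theta$ at $x$, and the same bound holds for the weights. Since $\gamma>10\theta$, piece $j+1$ strictly exceeds all later pieces, in both $h_{j+1}$ and $h_k$. Thus $F_{j+1}(x)=F(x)$. Finally, $f(x)\ge h_k(x)\ge-5\theta-k\gamma\ge-\frac12$.

*Case $W>4$.* In each of $h_j$, $h_{j+1}$ and $h_k$, every piece of index above $j$ is at most $\theta(1+W)<W-3$. If some piece of index at most $j$ is at least $W-3$, the three functions have the same value and the same first maximizing piece. Otherwise all three weights equal one. In both situations $\omega_j(x)=\omega_k(x)$ and $F_{j+1}(x)=F(x)$. Finally, $f(x)\ge W-\frac52>0$. ∎

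**The oracle.** Let $F^\circ(x)=\omega_{\ell(x)}(x)\,u_{\ell(x)}(x)$. By Lemma B.2, (14) and $m+1\le k$,
$$\|F\|_{H^{-1}}\le\sqrt k,\qquad\|F^\circ\|_{H^{-1}}\le\sqrt k,\qquad\|F-F^\circ\|_{H^{-1}}\le5\theta\sqrt k+\sqrt{m+1}\le2\sqrt{m+1}.$$
Put $q=k^2/(8T)\le1$. At each query, draw independent Bernoulli variables $\xi$ and $\xi'$ with means $q$ and $1/k$, and return
$$\tilde F(x)=\frac\xi q\Big(F^\circ(x)+k\,\xi'\big(F(x)-F^\circ(x)\big)\Big).\tag{15}$$
This estimate is unbiased, and
$$\mathbb E\|\tilde F(x)\|_{H^{-1}}^2\le\frac2q\big(k+4k(m+1)\big)\le\frac{80(m+1)T}{k}=:\sigma^2 .$$
Since $2\sqrt k\le\sigma\sqrt{d/T}$, the problem has the regularity claimed in the theorem. By (14),
$$\frac{\sigma D_H}{\sqrt T}\le\frac{54(m+1)}{\sqrt k}=O\Big(\frac{\log^{5/4}d}{d^{1/4}}\Big).\tag{16}$$

**The algorithm does not reach the last level.** Draw $\pi$ uniformly. Condition on the algorithm's randomness and on all the coins $\xi_t,\xi_t'$, which are independent of $\pi$. Let $J_t$ be the number of queries before the $t$-th for which $\xi\xi'=1$. Since $\mathbb EJ_{T+1}=k/8$, the event $J_{T+1}<k$ has probability at least $7/8$. Suppose it holds.

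We define a simulated run. At its $t$-th query $x_t$, put $J=J_t$ and $\hat\ell=\min\{j:u_j(x_t)\in\Omega_J\}$. Answer by (15), with $F^\circ$ replaced by $\omega_{\hat\ell}u_{\hat\ell}$ and $F$ replaced by $F_{J+1}$. Let $x_{T+1}$ be the simulated output.

The term $F_{J+1}$ enters the answer only when $\xi_t\xi_t'=1$. By induction, $x_t$ therefore depends only on the first $J_t$ nodes of $\pi$. Each later node is a uniformly random child of its parent. Property 2 of Lemma B.1 gives
$$\Pr\big(u_{J_t}(x_t)\notin\Omega_k\big)\le k/d^2.\tag{17}$$

Suppose that $u_J(x_t)\in\Omega_k$. For $j\le J$, the conditions $u_j(x_t)\in\Omega_J$ and $u_j(x_t)\in\Omega_k$ are then both equivalent to $u_j(x_t)=u_J(x_t)$. So $\hat\ell=\ell(x_t)\le J$, and by Lemma B.2 the simulated answer equals the true one. The two answers also agree whenever $\xi_t=0$.

Apply (17) to the queries with $\xi_t=1$ and to the output. The expected number of these points is $k^2/8+1$. With probability at least
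$$\frac78-\Big(\frac{k^2}8+1\Big)\frac k{d^2}\ge\frac34,$$
the true and simulated runs coincide and $\ell(\hat x)\le J_{T+1}<k$. On this event, Lemma B.2 gives $f(\hat x)-\min_{\mathcal K}f\ge\frac12$.

Hence the expected error is at least $3/8$ for some $\pi$. Together with (16), this proves the theorem. ∎

### B.3 Proof of Theorem 4.3

We use two classical facts; see Pisier (1989, Chapters 2, 3 and 5).

- **The $\ell$-position** (Figiel, Tomczak-Jaegermann and Pisier). For every norm $|\cdot|$ on $\mathbb R^d$ there is $S\succ0$ such that $\chi\sim N(0,S)$ satisfies $\mathbb E|\chi|^2\le1$ and $\mathbb E|S^{-1}\chi|_*=O(d\log2d)$.
- **Sudakov's inequality.** If $z_1,\dots,z_n$ are $r$-separated in $\|\cdot\|_{S^{-1}}$, then $r\sqrt{\log n}=O(\mathbb E\max_iz_i\cdot S^{-1}\chi)$.

Apply the first fact to $|\cdot|_{\mathcal K}$. Let $z_1,\dots,z_n$ be a maximal $\rho$-separated subset of $\mathcal K$ in $\|\cdot\|_{S^{-1}}$. It is a $\rho$-net, and $\log n=O((d\log2d)^2/\rho^2)=O(\rho)$.

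**The algorithm.** Let $X(w,v)=\sum_iw_iz_i+v$, and define
$$\mathcal Z=\{(w,v):\ w\text{ in the probability simplex},\ \|v\|_{S^{-1}}\le\rho,\ X(w,v)\in\mathcal K\}.$$
The linear map $X$ sends $\mathcal Z$ onto $\mathcal K$. On $\mathcal Z$, the component $v$ lies in $\mathcal K'=\mathcal K-\mathcal K$.

Let $\psi$ be the usual multiple of $\|w\|_p^2$ with $p=1+1/\log(n+2)$. It is $1$-strongly convex in $\ell_1$, and its Bregman divergence $\mathcal D_\psi$ is $O(\log(n+2))=O(\rho)$ on the simplex. Run (5) and (6) on $\mathcal Z$ with the oracle $X^\top\tilde F(X\,\cdot)$ and the divergences
$$V_t\big((w,v),(w',v')\big)=\mathcal D_\psi(w,w')+\tfrac12\|v-v'\|_{Q_t}^2,\qquad Q_1=S^{-1}/\rho .$$
Update $Q_t$ by (7), using the $v$-components of the two movements and clipping with respect to $\mathcal K'$. Choose $\kappa=O(\rho)$ so that $\kappa\ge\max\{1,\rho\}$ and $V_1\le\kappa/2$ on $\mathcal Z$. Output the average of the points $Xx_t$.

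Condition (A) follows from Lemma 3.2(i) applied to $\mathcal K'$. Now fix a norm and a function $\mathcal R$ as in the theorem. Strong convexity gives $\operatorname{diam}(\mathcal K)^2\le8D^2$, and so $\operatorname{diam}(\mathcal K')^2\le32D^2$.

**Bounding $\tau(S)$.** On $\mathcal K-\mathcal K$, define
$$\tilde{\mathcal R}(x)=\inf\{\mathcal R(y)+\mathcal R(y'):\ y,y'\in\mathcal K,\ y-y'=x\}.$$
Its oscillation is at most $2D^2$. If $x\pm b\in\mathcal K-\mathcal K$, averaging representations of these two points gives
$$\tfrac12\tilde{\mathcal R}(x+b)+\tfrac12\tilde{\mathcal R}(x-b)\ge\tilde{\mathcal R}(x)+\tfrac14\|b\|^2.\tag{18}$$

Let $\sum_ib_ib_i^\top\preceq S$, and let $\epsilon_i$ be independent random signs. Comparing signs with Gaussians by Jensen's inequality gives
$$\mathbb E\Big|\sum_i\epsilon_ib_i\Big|_{\mathcal K}^2\le\frac\pi2\,\mathbb E|\chi|_{\mathcal K}^2\le4 .$$
In particular, $|b_i|_{\mathcal K}\le2$ for each $i$.

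Consider the walk from $0$ with steps $\epsilon_ib_i/6$, stopped when its $|\cdot|_{\mathcal K}$-norm first exceeds $2/3$. It stays in $\mathcal K-\mathcal K$. By Doob's inequality, it is stopped with probability at most $1/4$. Applying (18) at each step yields
$$\frac34\sum_i\frac{\|b_i\|^2}{144}\le2D^2 .$$
Hence $\tau(S)\le384D^2$, and $\tau(Q_1^{-1})\le384\,\kappa D^2$.

**Conclusion.** We apply Lemma 3.1 with the seminorm $\|X\cdot\|$. A difference $(w,v)$ of two points of $\mathcal Z$ has $\sum_iw_i=0$. It therefore satisfies $\|X(w,v)\|^2\le16D^2\|w\|_1^2+2\|v\|^2$. By Lemma 3.2(ii),
$$\|X(x_t-y_{t-1})\|^2+\|X(x_t-y_t)\|^2\le64D^2s_t+2e_t,\qquad\sum_{t\le T}\lambda_te_t\le16\cdot384\,\kappa D^2\lambda_{T+1}.$$
So (B) holds with $B^2=1536D^2$ and $r_t=2e_t/B^2$. The diameter condition holds as well. Condition (C) holds with $\nu_t=G+\|\zeta_t\|_*+\|\zeta_t'\|_*$, where $\zeta_t,\zeta_t'$ are the oracle errors as in B.1. Lemma 3.1 gives
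$$\mathbb E\,\mathrm{Regret}=O\big(\rho LD^2+(G+\sigma)D\sqrt{\rho T}\big).$$

It remains to bound the last term of (12), with $Xx_t$ in place of $x_t$. We use an auxiliary sequence, as in Juditsky et al. (2011). Follow-the-regularized-leader with regularizer $\mathcal R/\eta$ and losses $-\zeta_t$ produces predictable points $\hat x_t\in\mathcal K$ with
$$\max_{z\in\mathcal K}\sum_t\zeta_t\cdot(z-\hat x_t)\le\frac{D^2}\eta+\eta\sum_t\|\zeta_t\|_*^2 .$$
Since $\mathbb E[\zeta_t\cdot(\hat x_t-Xx_t)]=0$, optimizing over $\eta$ shows that the last term of (12) has expectation at most $2D\sigma\sqrt T$. Dividing by $T$ proves the theorem. ∎
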